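# Are Random Graphs the Hardest Networks to Align Under Partial Overlap?

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Two unlabeled networks are sampled from a hidden generator graph on $n$ nodes, each keeping a node with probability $t$ and an edge with probability $s$. Kazemi, Yartseva and Grossglauser proved that the shared nodes can be identified and matched when the generator is $G(n,p)$ with $\log n/(ns^3t^2)\ll p\ll 1$. They conjectured that structured networks are easier to align than random ones.

We prove a precise form of this conjecture. The generator may have any law, unknown and with dependent edges, under which each edge has conditional probability at most $p$ given the rest of the graph. A single estimator recovers the matching exactly once the minimum degree $d$ satisfies $s^2t^2d\ge(1+\varepsilon)C(p)\log n$. The constant $C(p)$ is explicit and tends to $1$ as $p\to0$. If $p\to0$ or $s\to0$, and $t=n^{-o(1)}$ is bounded away from $1$, this constant is optimal and $G(n,p)$ is a worst case. In these regimes we also find the sharp worst-case threshold for unequal degrees.

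## I. Introduction

Network alignment asks for the correspondence between the nodes of two correlated graphs when only their edges are observed. Pedarsani and Grossglauser [11] studied it for two edge-sampled copies of an Erdős–Rényi graph. The threshold for exact recovery in that model was determined by Cullina and Kiyavash [2] and by Wu, Xu and Yu [15].

Kazemi, Yartseva and Grossglauser [7] added node sampling, so that an estimator must also decide which nodes have a counterpart. They showed that minimizing a weighted edit distance succeeds if $p\to0$ and $nps^3t^2\gg\log n$, which is a factor $1/s$ above their lower bound. They also conjectured that the structure of real networks makes alignment easier than in $G(n,p)$.

Two later results are closest to ours. Huang, Song and Yang [5] found the threshold for partially correlated Erdős–Rényi graphs up to a constant factor, when the size of the overlap is known. Rácz and Sridhar [12] allowed unequal edge probabilities and proved that expected degrees of at least $(1+\varepsilon)s^{-2}\log n$ suffice. Their theorem needs full overlap, independent edges, and edge probabilities at most $n^{-a}$ with $a>1/2$. They ask whether the last restriction can be relaxed.

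Other work on unmatched nodes concerns heterogeneous pairs with a matchable core [10], corrupted nodes [1], subgraph alignment [13] and correlation detection [6]. Vassaux [14] gives a general criterion for partial and almost exact recovery under full overlap. To our knowledge, no sharp threshold has been published for exact recovery under partial overlap with a general generator.

**Contributions**

(a) We replace $G(n,p)$ by any random graph in which no edge has conditional probability above $p$. We assume no independence, homogeneity or sparsity, and the estimator does not know the law.

(b) We prove that minimum degree $(1+\varepsilon)C(p)s^{-2}t^{-2}\log n$ suffices for perfect matching, for all $s$ and $t$. This contains the matchability condition of [7] and the minimum-degree condition of [12], and removes all three restrictions of the latter.

(c) We prove a matching converse in two regimes, for equal and unequal degrees. It shows that $G(n,p)$ is extremal in the whole class.

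Section II gives the model and the results. Section III proves achievability, and Section IV concludes. The appendices contain tail estimates and the converse.

## II. Model and Conditions for Perfect Matching

Limits are taken as $n\to\infty$, and w.h.p. means with probability $1-o(1)$. We write $\Lambda=\log n$.

### A. Graph Matching

Let $G_1$ and $G_2$ have node sets $V_1,V_2\subseteq[n]$, and let $V_0=V_1\cap V_2$. A *matching* $\pi$ is an injection from a set $V_1(\pi)\subseteq V_1$ into $V_2$. We identify it with its set of *couples* $[u,\pi(u)]$. A couple is *correct* if $\pi(u)=u$, and *wrong* otherwise. A *pair* is a set of two nodes, and $\pi(e)$ denotes the image of a pair $e$.

The true matching is $\pi_0=\{[u,u]:u\in V_0\}$. An estimator sees the two graphs after independent uniform relabelings, and succeeds if it outputs exactly $\pi_0$. Our estimators ignore labels, so we analyze them in the original ones.

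### B. Bigraph Model with a General Generator

The *generator* $G$ is a random graph on $[n]$ with edge indicators $G_e$. Each node enters $V_i$ with probability $t$, for $i=1,2$. For every pair $e$, put $A_e=G_eS^1_e$ and $B_e=G_eS^2_e$, where $S^i_e\sim Be(s)$. All these choices are independent of each other and of $G$. The edges of $G_1$ are the pairs $e\subseteq V_1$ with $A_e=1$, and those of $G_2$ are the pairs $e\subseteq V_2$ with $B_e=1$. The rates $s,t\in(0,1]$ may depend on $n$.

We write $\deg(u)$ for the degree in $G$, $\deg(u,S)$ for the number of $G$-neighbors in $S$, and $\deg_i(u)$ for the degree in $G_i$.

*Definition 1:* The generator is *$p$-tolerant* if $\mathrm P[G_e=1\mid G_f,\ f\ne e]\le p$ almost surely, for every pair $e$.

This is a quantitative form of deletion tolerance from percolation theory [9]. It is equivalent to $(1-p)\mathrm P[G=F\cup\{e\}]\le p\,\mathrm P[G=F]$ for all graphs $F$ and pairs $e\notin F$. Hence it is preserved by mixtures and by conditioning on decreasing events. The class includes:

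- block models, Chung–Lu graphs and latent-space models with edge probabilities at most $p$;
- any graph at all, after each edge is deleted independently with probability $1-p$;
- any exponential random graph model in which adding an edge raises the log-weight by at most $\log(p/(1-p))$.

Some hypothesis is needed: if $G$ is complete, then $G_1$ and $G_2$ are independent.

*Definition 2:* The generator has *profile* $(d_u)_{u\in[n]}$ if there is an event $\mathcal G$ of probability $1-o(1)$, determined by $G$, such that
$$\mathrm E\big[(1-\theta)^{\deg(u)}1_{\mathcal G}\big]\le e^{-\theta d_u}\quad\text{for all }u\text{ and all }\theta\in[0,1].\tag{1}$$
We put $\mu_u=s^2t^2d_u$.

A profile is a lower bound on the degrees. Condition (1) holds if w.h.p. $\deg(u)\ge d_u$ for all $u$. It also holds if the edges are independent and $\mathrm E[\deg(u)]\ge d_u$ for all $u$.

### C. Perfect Matchability Under Local Evidence

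Fix constants $0<p<x<1$ and $\gamma>0$. An edge of $G_1$ reappears at its true position in $G_2$ with probability $s$, and at any other given position with probability at most $ps$. We test the intermediate rate $xs$ against $ps$ with the likelihood ratio
$$L(0,0)=L(0,1)=1,\qquad L(1,1)=\frac xp,\qquad L(1,0)=\frac{1-xs}{1-ps}.$$
It satisfies
$$-\frac{s}{1-x}\,a\ \le\ \log L(a,b)\ \le\ ab\log\frac xp.\tag{2}$$
For $u\in V_1(\pi)$, summing over the pairs $e\subseteq V_1(\pi)$ that contain $u$, define
$$\ell_u(\pi)=\sum_e\log L(A_e,B_{\pi(e)}),\qquad c_u(\pi)=\sum_eA_eB_{\pi(e)},$$
$$z_u(\pi)=\Lambda+st\deg_1(u)+c_u(\pi).$$
We call $\ell_u(\pi)$ the *evidence* at $u$. Given thresholds $\tau(u,v)$, a matching $\pi$ is *certified* if
$$\ell_u(\pi)\ge\tau(u,v)+\gamma z_u(\pi)\quad\text{for every }[u,v]\in\pi.$$
The estimator returns a largest certified matching. Imposing a condition at every matched node is the idea of the $k$-core estimator of Cullina, Kiyavash, Mittal and Poor [3].

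Let $I(x,y)=x\log(x/y)-x+y$. On $[p,1]$, the function $I(\cdot,p)$ increases from $0$ and $I(\cdot,1)$ decreases to $0$. Define $x_p\in(p,1)$ and $C(p)$ by
$$I(x_p,p)=2I(x_p,1),\qquad C(p)=\frac1{I(x_p,1)}.$$
At $x=\sqrt p$ we have $I(x,1)-I(x,p)=1-x^2+2x\log x\ge0$, so $x_p>\sqrt p$. Since $I(x_p,p)\le2$, we have $x_p\to0$ and $C(p)\to1$ as $p\to0$.

***Theorem 3:*** Fix $p\in(0,1)$ and $\varepsilon>0$. Take $x=x_p$, $\tau\equiv2\log n$ and a sufficiently small $\gamma=\gamma(p,\varepsilon)$. For all $s,t$ and every $p$-tolerant generator with a profile satisfying
$$\min_u\ s^2t^2d_u\ \ge\ (1+\varepsilon)\,C(p)\log n,$$
w.h.p. $\pi_0$ is the unique largest certified matching.

The next theorem treats unequal degrees and gives the converse. It covers two regimes:

- **(S)** $p\to0$, with $s$ and $t$ arbitrary. Here $C=1$.
- **(D)** $p\in(0,1)$ is fixed, $s\to0$ and $t=n^{-o(1)}$. Here $C=C(p)$.

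***Theorem 4:*** Assume (S) or (D), and fix $\varepsilon\in(0,1)$. Let $d_u\le p(n-1)$ be numbers with $\mu_u\ge\varepsilon\log n$ for all $u$, and put
$$\Sigma(\kappa)=t^2\sum_ue^{-\mu_u/\kappa}.$$

(i) If $\Sigma((1+\varepsilon)C)\le1$, an estimator depending only on $n,p,s,t,\varepsilon$ succeeds w.h.p. for every $p$-tolerant generator with profile $(d_u)$.

(ii) If $\Sigma((1-\varepsilon)C)\ge1$ and $t\le1-\varepsilon$, there is a $p$-tolerant generator with profile $((1-o(1))d_u)$ on which every estimator succeeds with probability $o(1)$, even if it knows the law. When all $d_u$ equal $p(n-1)$, the graph $G(n,p)$ is such a generator.

We comment on these statements before turning to the proofs.

For $G(n,p)$ with $p\to0$, the condition $nps^3t^2\gg\log n$ of [7] becomes $nps^2t^2\ge(1+\varepsilon)\log n$. In either regime, if $t=n^{-o(1)}$ is bounded away from $1$, the threshold of $G(n,p)$ is exactly $nps^2t^2\sim C\log n$. Thus the value of $s^2t^2d$ that $G(n,p)$ needs is enough for every $p$-tolerant generator of minimum degree $d$. This is the sense in which the conjecture of [7] holds. By Theorem 4(ii), minimum degree cannot be replaced by average degree.

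In regime (D), partial overlap changes the constant. For $t=1$, the constant of $G(n,p)$ is $(1-\sqrt p)^{-2}$ [15]. At $p=1/2$ this is about $11.7$, whereas $C(1/2)\approx33.2$.

The cost function of [7] cannot give Theorem 3. That cost is the number of mismatched edges plus $\alpha$ times the number of unmatched edges. Take $p=s=1/2$ and $t=\Lambda^{-3}$. Choose $\lceil\Lambda^8\rceil$ hubs, and join each other node to each hub independently with probability $1/2$. Theorem 3 applies because $\mu_u\ge\Lambda^2/8$. W.h.p. both observed graphs contain an induced star with $\lfloor n/(5\Lambda^3)\rfloor$ leaves, and matching these stars creates no mismatch. The true matching covers only $O(n/\Lambda^4)$ edges in expectation. So w.h.p. the stars cost less than $\pi_0$ for every $\alpha>0$.

## III. Proof of Theorems 3 and 4(i)

We must show that $\pi_0$ is certified and that no other matching of at least its size is. The second task is the main one, and it needs no assumption on the degrees.

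*Proposition 5:* Fix $0<p<x<1$ and $\gamma>0$. Let $G$ be $p$-tolerant, and let $h_1,\dots,h_n$ be deterministic numbers with $\sum_ue^{-h_u}\le1$. W.h.p., every matching $\pi\ne\pi_0$ with $|\pi|\ge|\pi_0|$ has a couple $[u,v]$ with
$$\ell_u(\pi)<2\max(h_u,h_v)+\gamma z_u(\pi).$$

Here is the plan for $h_u=\Lambda$. There are about $n^2$ choices for a wrong couple, and evidence $2\Lambda$ has probability at most $n^{-2}$. But an edge between two wrongly matched nodes gives evidence to both, so a direct union bound loses a factor $2$ in the exponent.

We recover this factor by showing that nodes with many wrongly matched neighbors are cheap to describe. They can be located from the edges at a small sample $T$, in the spirit of the fingerprints of Kleitman and Winston [8]. We then condition on the edges at $T$, which preserves tolerance for all other edges. Finally, we follow the chains and cycles of pairs used in [7], with weights that break each cycle.

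### A. Node Partition

Define constants $\delta$ and $\eta<\delta$ by
$$\delta\Big(2\log\frac xp+\frac1{1-x}\Big)=\frac\gamma8,\qquad\Big(\frac{e\eta}\delta\Big)^\delta=e^{-3}.\tag{3}$$
Given $W\subseteq[n]$, call a node $v\in[n]$ *heavy* if $s^2\deg(v,W)\ge\eta\Lambda$, and *light* otherwise. The next lemma is proved in Appendix I.

*Lemma 6:* W.h.p. the following hold for all $u\in V_1$ and all nonempty $W\subseteq[n]$, with $k=|W|$.

1) $s^2\deg(u,V_0)+s^2t\deg(u,V_1)\le272\,(\Lambda+st\deg_1(u))$.
2) For every set $R$ of at most $k$ light nodes outside $W$, we have $s\sum_{w\in W,\,v\in R}A_{\{w,v\}}\le\delta k\Lambda$.
3) For every injection $\sigma:W\to[n]$, we have $\sum_eA_eB_{\sigma(e)}\le\delta k\Lambda$, where $e$ runs over the pairs in $W$ with a light endpoint.

By Markov's inequality, w.h.p.
$$\sum_{v\in V_2}e^{-h_v}\le t\Lambda.\tag{4}$$
Through Section III-D we condition on sets $V_1,V_2$ satisfying (4). This does not change the law of $G$. For $T\subseteq V_1$, let
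$$\Gamma(T)=\{v\in V_1:\ s^2\deg(v,T)\ge\eta\sqrt\Lambda/2\}.$$
This set is measurable with respect to $\mathcal F_T$, the $\sigma$-field generated by the $G_e$ with $e\cap T\neq\emptyset$.

A *description* is a tuple $\mathcal D=(\sigma,H,Q,T,Z)$ consisting of:

- a nonempty matching $\sigma$ with no correct couple, whose domain we denote by $W$, with $k=|W|$;
- a set $H\subseteq W$ of *marked* nodes;
- a set $Q\subseteq V_0\setminus(W\cup\sigma(W))$ of omitted nodes;
- sets $T\subseteq W$ and $Z\subseteq V_1$.

It defines the matching
$$\pi'=\sigma\cup\{[v,v]:v\in V_0\setminus(W\cup\sigma(W)\cup Q)\}.$$
The description is *admissible* if $H\cup Q\subseteq\Gamma(T)\cup Z$. The set of all descriptions does not depend on $G$, and admissibility of $\mathcal D$ is $\mathcal F_T$-measurable.

### B. Edge Partition and Weights

Fix a description. For $u\in W$, let $j_u\ge2$ be the length of the cycle of $\sigma$ through $u$, with $j_u=\infty$ if there is none. Set
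$$y_u=\begin{cases}\frac12(1-1/j_u),&u\in H,\\ 1-1/j_u,&u\in W\setminus H,\\ 0,&u\notin W.\end{cases}$$
Thus $1/4\le y_u\le1$ on $W$. A pair $e\subseteq V_1(\pi')$ is *exceptional* if at least one of the following holds:

(E1) $e\subseteq W$ and $e\not\subseteq H$.

(E2) $e$ consists of two opposite nodes of an even cycle of $\sigma$. There are at most $k/2$ such pairs.

(E3) $e$ contains a node $u\in W$ with $\sigma(u)\in T$.

Put $w_e=0$ for exceptional pairs, and $w_{\{u,v\}}=y_u+y_v$ otherwise. Then $w_e\in[0,1]$, because a pair of positive weight has either one endpoint in $W$ or both in $H$. Define
$$X_{\mathcal D}=\sum_{e\subseteq V_1(\pi')}w_e\log L(A_e,B_{\pi'(e)}),\qquad Y_{\mathcal D}=\sum_{u\in W}2y_u\max(h_u,h_{\sigma(u)}).$$

### C. Correlation Structure

The next lemma is the only place where tolerance is used.

*Lemma 7:* For every description, $\mathrm E[e^{X_{\mathcal D}}\mid\mathcal F_T]\le1$.

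*Proof:* The map $e\mapsto\pi'(e)$ is injective, so it splits the pairs into chains and cycles. Let $\mathcal E$ be a set of pairs in $V_1(\pi')$ that contains no whole cycle and whose images avoid $T$. We first show that, for any exponents $a_e\in[0,1]$,
$$\mathrm E\Big[\prod_{e\in\mathcal E}L(A_e,B_{\pi'(e)})^{a_e}\ \Big|\ \mathcal F_T\Big]\le1.\tag{5}$$
If $\mathcal E$ is nonempty, some $e\in\mathcal E$ has $f=\pi'(e)\notin\mathcal E$. Condition on all variables except $G_f$ and $S_f^2$. This fixes $\mathcal F_T$, $A_e$ and every other factor. By tolerance, $B_f=1$ has conditional probability at most $ps$. The function $L(A_e,\cdot)$ is nondecreasing and has mean $1$ under $Be(ps)$. So $L(A_e,B_f)$ has conditional mean at most $1$, and by concavity so does its $a_e$-th power. Removing this factor and iterating proves (5).

Next we show that $w_e\le1-1/m$ whenever $e$ lies on a cycle of $m$ pairs. The $m$-th iterate of $\pi'$ maps $e$ onto itself. If it swaps the endpoints, then (E2) holds and $w_e=0$. Otherwise it fixes both, so every endpoint $u\in W$ has $j_u\le m$. The bound then follows from the definition of $y_u$, whether $e$ has one endpoint in $W$ or two in $H$.

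On each cycle, of length $m$ say, choose one pair uniformly at random and give it weight $0$. If $m\ge2$, multiply the other weights on that cycle by $m/(m-1)$. The new weights $\tilde w_e$ lie in $[0,1]$ and have mean $w_e$. Their support contains no whole cycle. Its images avoid $T$, by (E3) and because the fixed points of $\pi'$ lie outside $W\supseteq T$. By Jensen's inequality, $e^{X_{\mathcal D}}$ is at most the average of $\prod_eL(A_e,B_{\pi'(e)})^{\tilde w_e}$ over the random choices. Now apply (5). ■

### D. Counting Descriptions

Define the $\mathcal F_T$-measurable *length* of a description by
$$\lambda_{\mathcal D}=Y_{\mathcal D}+\Lambda(|T|+|Z|)+t|\Gamma(T)|+|\Gamma(T)\cap V_0|+k\log(8\Lambda).$$

*Lemma 8:* For every realization of $G$, we have $\sum_{\mathcal D\text{ admissible}}e^{-\lambda_{\mathcal D}}\le e^6$.

*Proof:* We encode $\sigma$ by *roots*, each carrying a word with letters in $V_2$. A node $u\in W$ on no cycle is a root, and it carries the one-letter *open* word $\sigma(u)$. On each cycle we choose one root $u$, marked if the cycle has a marked node. It carries the *closed* word $(\sigma(u),\dots,\sigma^{j-1}(u))$, where $j$ is the length of the cycle. The roots and their words determine $\sigma$, and there are at most $k$ letters. We claim that
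$$Y_{\mathcal D}\ \ge\sum_{\text{letters }v}h_v+\sum_{\text{unmarked roots }u}h_u.\tag{6}$$

All $h_u$ are nonnegative. A root on no cycle has $2y_u=1$ if marked and $2y_u=2$ if not, which covers its share of (6). For a cycle of length $j$, put $S=\sum\max(h_u,h_{\sigma(u)})$. Sums, maxima and minima in the next two displays are over that cycle. We have
$$S=\sum h_u+\tfrac12\sum|h_u-h_{\sigma(u)}|\ \ge\ \sum h_u+h_{\max}-h_{\min}.$$
Since $S/j\le h_{\max}$, the cycle contributes at least
$$(1-1/j)S\ \ge\ \sum h_u-h_{\min}$$
to $Y_{\mathcal D}$, which covers its letters. If its root is unmarked, then so are all its nodes. The cycle then contributes $2(1-1/j)S\ge\sum h_u$, which covers the root too. This proves (6).

Give a letter $v$ the mass $e^{-h_v}/(4\Lambda)$, and give a word the product of the masses of its letters. By (4), the words that one root can carry have total mass at most
$$t/4+\sum_{i\ge1}(t/4)^i\le t.$$
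Fix $T$ and $Z$. Marked roots lie in $\Gamma(T)\cup Z$, and the nodes that are not roots can be marked in at most $2^k$ ways. Hence (6) gives
$$\sum_{\sigma,H}e^{-Y_{\mathcal D}}(8\Lambda)^{-k}\le(1+t)^{|\Gamma(T)|+|Z|}\prod_u(1+te^{-h_u})\le e^{1+t|\Gamma(T)|}\,2^{|Z|}.$$
There are at most $2^{|\Gamma(T)\cap V_0|+|Z|}$ choices of $Q$. The full sum is therefore at most $e\sum_{T,Z}n^{-|T|}(4/n)^{|Z|}\le e^6$. ■

Apply Lemma 7 to each description and then use Lemma 8. This gives
$$\mathrm E\sum_{\mathcal D\text{ admissible}}e^{X_{\mathcal D}-\lambda_{\mathcal D}}\le e^6.$$
By Markov's inequality, w.h.p.
$$X_{\mathcal D}\le\lambda_{\mathcal D}+\log\Lambda\quad\text{for every admissible }\mathcal D.\tag{7}$$

### E. Excluding Wrong Matchings

*Proof of Proposition 5:* Fix a realization satisfying Lemma 6 and (7). Suppose that $\pi\ne\pi_0$, that $|\pi|\ge|\pi_0|$, and that every couple of $\pi$ violates the stated inequality.

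The set $\sigma$ of wrong couples of $\pi$ is nonempty. Let $W$ be its domain and $k=|W|$. Let $R$ be the set of nodes of $V_0\setminus(W\cup\sigma(W))$ that $\pi$ leaves unmatched. Since $|V_0|\le|\pi|\le|V_0|-|R|+k$, we have $|R|\le k$. Put
$$z=\sum_{u\in W}z_u(\pi)\ \ge\ k\Lambda+\sum_{u\in W}c_u(\pi).$$
All $o(z)$ terms below are uniform in $\pi$.

Let $H$ and $Q$ be the sets of heavy nodes in $W$ and in $R$, respectively. Form $T$ by keeping each node of $W$ independently with probability $\Lambda^{-1/2}$, and let $Z=(H\cup Q)\setminus\Gamma(T)$. For a heavy node $v$, the variable $s^2\deg(v,T)$ has mean at least $\eta\sqrt\Lambda$. The Chernoff bound (Lemma 10) gives, for large $n$,
$$\mathrm E|Z|\le2ke^{-\eta\sqrt\Lambda/8}\le k/\sqrt\Lambda.$$
Taking expectations, we see that some choice of $T$ satisfies
$$\Lambda(|T|+|Z|)+\sum_{u\in W:\ \sigma(u)\in T}c_u(\pi)\ \le\ \frac{2z}{\sqrt\Lambda}.\tag{8}$$
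The description $\mathcal D=(\sigma,H,Q,T,Z)$ is admissible. Counting edges between $T$ and $\Gamma(T)$ and using Lemma 6(1), we get
$$\frac{\eta\sqrt\Lambda}2\big(|\Gamma(T)\cap V_0|+t|\Gamma(T)|\big)\le\sum_{u\in T}\big(s^2\deg(u,V_0)+s^2t\deg(u,V_1)\big)\le272z.$$
Together with (7) and (8), this yields
$$X_{\mathcal D}\le Y_{\mathcal D}+o(z).\tag{9}$$

On the other hand, our assumption on $\pi$ gives
$$\sum_{e=\{u,v\}\subseteq V_1(\pi)}(y_u+y_v)\log L(A_e,B_{\pi(e)})=\sum_{u\in W}y_u\ell_u(\pi)\ \ge\ Y_{\mathcal D}+\frac{\gamma z}4.$$
The matching $\pi'$ is $\pi$ together with the correct couples on $R\setminus Q$. So two changes turn the left side into $X_{\mathcal D}$.

First, we delete the exceptional pairs. By (2), Lemma 6(3) and (8), this lowers the sum by at most
$$2\log(x/p)\,\big(\delta k\Lambda+k/2+2z/\sqrt\Lambda\big).$$
Second, we add the nonexceptional pairs between $W$ and the light set $R\setminus Q$. By (2) and Lemma 6(2), this lowers the sum by at most $\delta k\Lambda/(1-x)$.

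By (3), we obtain $X_{\mathcal D}\ge Y_{\mathcal D}+\gamma z/8-o(z)$. This contradicts (9) for large $n$. ■

### F. Concentration of the True Evidence

*Lemma 9:* Let $\sqrt p\le x<1$ and $0<4\gamma\le I(x,1)$. For any generator satisfying (1) and any node $u$,
$$\mathrm P\big[\mathcal G,\ u\in V_0,\ \ell_u(\pi_0)-\gamma z_u(\pi_0)<\mu_uI(x,p)-\gamma\Lambda\big]\le t^2e^{-\mu_u(I(x,1)-4\gamma)}.$$

*Proof:* Let $r=\log(1/x)/\log(x/p)$. Then $0<r\le1$ and $(p/x)^r=x$. Put
$$g=1-x-r(x-p)=I(x,1)+rI(x,p).$$
By concavity of the $r$-th power,
$$(1-s)\Big(\frac{1-ps}{1-xs}\Big)^r\le1-s+rs(x-p).$$
Let $S=\ell_u(\pi_0)-\gamma st\deg_1(u)-\gamma c_u(\pi_0)$. Given $G$ and $u\in V_0$, the $G$-neighbors of $u$ contribute independently to $S$. Each one multiplies $\mathrm E[e^{-rS}]$ by
$$1-st+st\,e^{r\gamma st}\Big[1-t+t\Big(sxe^{r\gamma}+(1-s)\Big(\frac{1-ps}{1-xs}\Big)^r\Big)\Big].$$
We use $e^a\le1+2a$ on $[0,1]$. The square bracket is at most $1-st(g-2\gamma)\le 1$, so the whole factor is at most $1-s^2t^2(g-4\gamma)$. By (1),
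$$\mathrm E[e^{-rS}1_{\mathcal G}\mid u\in V_0]\le e^{-\mu_u(g-4\gamma)}.$$
Markov's inequality for the event $S<\mu_uI(x,p)$ completes the proof. ■

*Proof of Theorem 3:* Choose $\gamma\le2\varepsilon$ with $(1+\varepsilon)(1-4\gamma C(p))>1$. Then
$$\mu_uI(x_p,p)-\gamma\Lambda=2\mu_u/C(p)-\gamma\Lambda\ge2\Lambda.$$
By Lemma 9 and a union bound, $\pi_0$ is certified w.h.p. Proposition 5 with $h_u=\Lambda$ excludes every other certified matching of at least the same size. ■

*Proof of Theorem 4(i):* In regime (S), choose constants $x\in(0,1)$ and $\gamma>0$ with $I(x,1)-4\gamma>1/(1+\varepsilon)$. Then choose a constant $p'\le x^2$ with $\varepsilon I(x,p')\ge3$. The generator is $p'$-tolerant for large $n$. We run the estimator with $p'$ in place of $p$ and with $\tau\equiv2\Lambda$.

We have $\mu_uI(x,p')-\gamma\Lambda\ge2\Lambda$. By Lemma 9 and $\mu_u\ge\varepsilon\Lambda$, the probability that $\pi_0$ is not certified is at most $o(1)+n^{-\Omega(1)}\Sigma(1+\varepsilon)=o(1)$. Proposition 5 with $h_u=\Lambda$ finishes this case.

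In regime (D), take $x=x_p$ and
$$h_u=\frac{\mu_u}{(1+\varepsilon/2)C},\qquad\tau(u,v)=\frac{2st\max(\deg_1(u),\deg_2(v))}{(1+\varepsilon/4)C}.$$
Then $\sum_ue^{-h_u}\le t^{-2}n^{-\Omega(1)}\Sigma((1+\varepsilon)C)\le1$ for large $n$.

By (1) and Markov's inequality, $\mathrm P[\mathcal G,\ \deg(u)\le(1-\theta)d_u]\le e^{-d_uI(1-\theta,1)}$. Since $s\to0$, we have $d_u\ge std_u\gg\Lambda$. So w.h.p., uniformly in $u$,
$$\tilde\mu_u:=s^2t^2\deg(u)\ge(1-o(1))\mu_u.$$
By Lemma 10, w.h.p. also $st\deg_i(u)=(1+o(1))\tilde\mu_u$ uniformly over $u\in V_i$. On these events $\tau(u,v)\ge2\max(h_u,h_v)$, so Proposition 5 excludes all competitors of $\pi_0$.

For a small constant $\gamma$, the same events give $\tau(u,u)\le\tilde\mu_uI(x_p,p)-\gamma\Lambda$. Lemma 9 does not use tolerance, so we may apply it conditionally on $G$ with the profile $(\deg(u))$. The probability that $\pi_0$ is not certified is then at most
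$$o(1)+t^2\sum_ue^{-(1-o(1))\mu_u(1/C-4\gamma)}.$$
This tends to $0$ once $1-4\gamma C>1/(1+\varepsilon)$. ■

## IV. Conclusion

Perfect matching under partial overlap needs only two properties of the generator: large enough degrees, and edges that are not certain given the rest of the graph. In regimes (S) and (D), with $t$ bounded away from $1$, the worst-case threshold is governed by $t^2\sum_ue^{-\mu_u/C}$, and the Erdős–Rényi graph attains it.

Theorem 3 holds for all $s$ and $t$, but we do not claim that its constant is optimal outside the range of Theorem 4(ii). In particular, the case where both $p$ and $s$ are constant remains open. As in [7], the estimator searches over all matchings and is not computationally efficient.

## Appendix I: Concentration Lemmas

*Lemma 10 (Chernoff bounds, see [4]):* Let $S$ be a sum of independent random variables in $[0,1]$. If $b\ge a\ge\mathrm E[S]$, then $\mathrm P[S\ge b]\le(ea/b)^b$. For $\theta\in(0,1)$,
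$$\mathrm P[S\le(1-\theta)\mathrm E[S]]\le e^{-\theta^2\mathrm E[S]/2},\qquad\mathrm P[S\ge(1+\theta)\mathrm E[S]]\le e^{-\theta^2\mathrm E[S]/3}.$$

*Proof of Lemma 6:* Condition on $G$, and put $a=s^2t^2\deg(u)$. Both $s^2\deg(u,V_0)$ and $s^2t\deg(u,V_1)$ are sums of independent variables in $[0,1]$ with mean $a$. Each exceeds $8(a+\Lambda)$ with probability at most $n^{-8}$.

Given $u\in V_1$, the variable $st\deg_1(u)$ is also such a sum with mean $a$. If $a\ge16\Lambda$, it is at least $a/2$ except with probability $n^{-2}$. So w.h.p. $a+\Lambda\le17(\Lambda+st\deg_1(u))$ for every $u\in V_1$, whatever the value of $a$. This proves 1).

Given $G$, the light nodes of each $W$ are fixed. The sums in 2) and 3) then have independent terms in $[0,1]$, because different terms use different variables $S_e^i$. By the definition of a light node, each sum has mean at most $\eta k\Lambda$. It therefore exceeds $\delta k\Lambda$ with probability at most $(e\eta/\delta)^{\delta k\Lambda}=n^{-3k}$. For each $k$ there are at most $(n+1)^{2k}$ choices of $(W,R)$ and at most $n^{2k}$ choices of $(W,\sigma)$. The sum over $k\ge1$ tends to $0$. ■

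## Appendix II: Proof of Theorem 4(ii)

We construct a generator for which, w.h.p., deleting one couple from $\pi_0$ increases the posterior probability.

*The generator.* Let $\kappa=(1-\varepsilon)C$. Nodes with $\mu_u>2\kappa\Lambda$ contribute at most $1/n$ to $\Sigma(\kappa)$. Group the other nodes by the value of $\lceil\mu_u\rceil$. There are $O(\Lambda)$ groups, so one of them, with value $m=\Theta(\Lambda)$ and size $M_0$, satisfies $t^2M_0e^{-m/\kappa}=\Omega(1/\Lambda)$.

Let $U$ consist of $M=\lfloor M_0/\Lambda^2\rfloor$ nodes of this group. Choose $J\subseteq[n]\setminus U$ with
$$|J|=\min\big(\lceil m/(ps^2t^2)\rceil,\ n-M\big).$$
Include each pair outside $U$, and each pair between $U$ and $J$, independently with probability $p$. If all $d_u$ equal $p(n-1)$, then $J=[n]\setminus U$. In that case we also include each pair inside $U$ independently with probability $p$, which gives $G(n,p)$.

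The generator is $p$-tolerant. Since $M=o(n)$ and $d_u\le p(n-1)$, it has profile $((1-o(1))d_u)$. The number $\mu=ps^2t^2|J|$ equals $(1+o(1))m$, so
$$\mu=\Theta(\Lambda),\qquad\mu/C\le(1-\varepsilon+o(1))\log(Mt^2).\tag{10}$$

*The posterior.* Reveal the true names of all observed nodes outside $U$, which can only help the estimator. Let $M_i=|U\cap V_i|$. The names of the remaining nodes are given by two independent uniform injections into $U$. A matching $\pi$ between these nodes arises from exactly $M!/(M-M_1-M_2+|\pi|)!$ choices of the two injections.

For a pair $e$, let $K_e$ be the ratio of the joint law of $(A_e,B_e)$ to the product of its marginals. If $e$ is never an edge, then $K_e=1$. Otherwise
$$K_e(1,1)=\frac1p,\qquad K_e(1,0)=K_e(0,1)=\frac{1-s}{1-ps}\le e^{-s(1-p)},\qquad K_e(0,0)=1+\frac{ps^2(1-p)}{(1-ps)^2}.$$
The edge probabilities are invariant under permutations of $U$. So the likelihood of a matching is proportional to the product of these ratios over all pairs that it and the revealed couples identify. Deleting a true couple $[u,u]$ with $u\in U$ therefore multiplies the posterior probability by $N/K(u)$, where
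$$N=|U\setminus(V_1\cup V_2)|,\qquad K(u)=\prod_{e:\ u\in e\subseteq V_0}K_e(A_e,B_e).$$
Since $t\le1-\varepsilon$, w.h.p. $N\ge\varepsilon^2M/2$.

*A node with weak evidence.* W.h.p. $|U\cap V_0|=(1+o(1))Mt^2$ and $ps^2|J\cap V_0|=(1+o(1))\mu$. Condition on such node sets. Put $x=0$ in regime (S) and $x=x_p$ in regime (D), so that $I(x,1)=1/C$ in both.

For $u\in U\cap V_0$, count the edges from $u$ to $J\cap V_0$ that are present in both graphs. These counts are independent binomial variables with mean $(1+o(1))\mu$ and success probability $ps^2\to0$. By Stirling's formula, each equals $\lfloor x\mu\rfloor$ with probability $e^{-(1+o(1))\mu/C}$. By (10), w.h.p. some node has exactly this count. Let $u$ be the first one.

The choice of $u$ is independent of the pairs inside $U$. Those pairs can be edges only in the case of $G(n,p)$, where $Mps^2t^2=O(1/\Lambda)$. So w.h.p. no edge from $u$ to $U$ is present in both graphs.

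There are $(1+o(1))\mu/(ps^2)$ pairs from $u$ to $V_0$ with positive edge probability. Those absent from both graphs contribute at most $(1+o(1))(1-p)\mu$ to $\log K(u)$. In regime (S) no other pair contributes a positive amount, so $\log K(u)\le(1+o(1))\mu$.

In regime (D) we have $\mu/s\gg\Lambda$. By Lemma 10, w.h.p. every node of $U\cap V_0$ has $(1+o(1))\mu/s$ neighbors in $V_0$ in each graph. Hence $(2+o(1))\mu/s$ pairs from $u$ to $V_0$ are present in exactly one graph, and
$$\frac{\log K(u)}\mu\le x\log\frac1p-(1-p)+o(1)=I(x,p)-I(x,1)+o(1)=\frac1C+o(1).$$

In both regimes, (10) gives $K(u)\le M^{1-\varepsilon+o(1)}<N$. So w.h.p. $\pi_0$ is not a mode of the posterior, and the maximum a posteriori estimator fails. No estimator has a larger success probability, which completes the proof. ■
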